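\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\D{{\mathcal D}}
\def\bE{{\mathbb E}}
\def\bP{{\mathbb P}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\epsilon}
\def\ff{\varphi}
\def\bt{\beta}
\def\la{\lambda}
\def\de{\delta}
\newcommand{\lin}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Acceleration of the Chebyshev greedy algorithm in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Weak Chebyshev Greedy Algorithm for convex optimization when the dictionary is the whole unit sphere of a Banach space $X$. For energy functions with modulus of smoothness of order $u^q$ the general theory gives the rate $m^{1-q}$. In a Hilbert space the algorithm is a conjugate gradient method and is much faster. We ask which spaces share this property. We express the worst-case error through a Bessel-type characteristic of $X$ and find its order for the classical spaces. For instance, in $L_r$, $2\le r\le4$, with $q=2$ and weakness parameter $t\ge1/2$, the order is $m^{-2}+((r-2)^2+1-t)m^{-1}$. For an arbitrary $q$-smooth space we prove that any improvement of the rate $m^{1-q}$ forces $X$ to have type $2-\e$ and cotype $2+\e$, and that any improvement of the exponent forces $X$ to be a weak Hilbert space.
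\end{abstract}

\section{Introduction}

We study how the geometry of a Banach space affects the rate of convergence of greedy minimization. We work in the setting of Temlyakov \cite{T1}. Let $X$ be a real infinite dimensional Banach space and let $E$ be a Fr\'echet differentiable convex function on $X$ for which $D:=\{x:E(x)\le E(0)\}$ is bounded. Its modulus of smoothness is
$$
\rho(E,u):=\frac12\sup_{x\in D,\ \|y\|=1}|E(x+uy)+E(x-uy)-2E(x)|.
$$
The following algorithm, with a symmetric dictionary $\D$ and a weakness parameter $t\in(0,1]$, is from \cite{T1}.

\medskip
{\bf Weak Chebyshev Greedy Algorithm (WCGA(co)).} Start from $G_0:=0$ and for $m=1,2,\dots$ perform two steps.

(1) Choose $\ff_m\in\D$ with $\<-E'(G_{m-1}),\ff_m\>\ge t\sup_{g\in\D}\<-E'(G_{m-1}),g\>$.

(2) Let $G_m$ minimize $E$ on $\Phi_m:=\lin\{\ff_1,\dots,\ff_m\}$.
\medskip

Fix $1<q\le2$ and put $p:=q/(q-1)$. If $\rho(E,u)\le u^q$ and $E$ has a minimizer in the closed convex hull of $\D$, then by \cite[Section 2]{T1}
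\begin{equation}\label{known}
E(G_m)-\min E\le C(q,t)\,m^{1-q}.
\end{equation}
The proof parallels the one for approximation of a given element $f$. The same bound holds for much cheaper algorithms, which minimize over a plane at step (2) (see \cite{T1}, \cite{DT}).

Take now the richest dictionary, the unit sphere of $X$, and $t=1$. Here approximation and optimization behave differently. Approximation is trivial, since $\ff_1=f/\|f\|$ recovers $f$. In optimization $\ff_m$ is the direction of steepest descent, and step (2) makes the best use of all the directions found so far. In a Hilbert space this is the conjugate gradient method with full memory. For $q=2$ it has the optimal rate $m^{-2}$ in place of $m^{-1}$ (Nemirovski \cite{Ne}; see \cite{DrT} for the exact bound). Faster rates are also available in $L_r$, $1<r<\infty$, where the optimal first order methods have error of order $m^{1-q-q/\max(r,2)}$ (see \cite{NN}, \cite{GN}). This suggests the question: {\it in which Banach spaces does the Chebyshev step improve on (\ref{known})?} We prove that it does so only in spaces which are very close to a Hilbert space.

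From now on $\D$ is the unit sphere, and $X$ is $q$-smooth:
\begin{equation}\label{sm}
\|x+y\|^q+\|x-y\|^q\le2\|x\|^q+2K\|y\|^q,\qquad x,y\in X.
\end{equation}
This is equivalent to the usual assumption that the modulus of smoothness of $X$ is $O(u^q)$. It holds in $L_r$ for $q\le\min(r,2)$, with $K=r-1$ if $q=2\le r$ (see \cite{BCL}). Such a space is reflexive, and every $x\ne0$ has a unique norming functional $F_x$.

Denote by $e_m(X,t)$ the supremum of $E(G_m)-\min E$ over all realizations of the WCGA(co) and all $E$ as above which satisfy $\rho(E,u)\le u^q$ and have a minimizer in the unit ball. Denote by $e^\circ_m(X,t)$ the smaller quantity obtained by requiring that all of $D$ lie in the unit ball. These errors are governed by the following analog of orthonormal systems.

\begin{Definition}
Unit vectors $\ff_1,\dots,\ff_n\in X$ and unit functionals $u_1,\dots,u_n\in X^*$ form a $t$-system if
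$$
u_k(\ff_k)\ge t,\qquad u_k(\ff_j)=0\quad\text{for } j<k.
$$
Let $\bt_n(X,t)$ be the supremum of $\min_{k\le n}|u_k(f)|$ over all $t$-systems of length $n$ and all $\|f\|\le1$.
\end{Definition}

In a Hilbert space Bessel's inequality gives $\bt_n(X,1)=n^{-1/2}$. In Section 2 we prove the following result.

\begin{Theorem}\label{T1}
For $m\ge1$ and $t\in(0,1]$ we have
$$
\frac{1}{16K}\,m^{1-q}\bt_{m+1}(X,t)^q\le e_m(X,t)\le C(q)\,t^{-q}m^{1-q}\bt_{\lceil m/2\rceil}(X,t)^q .
$$
\end{Theorem}

For the classical spaces the order of the error depends on a single number,
$$
\de(X):=\sup_{\|x\|=\|y\|=1}|F_x(y)-F_y(x)|,
$$
which vanishes exactly for Hilbert spaces. The next theorem is proved in Section 3.

\begin{Theorem}\label{T2}
Suppose that $X$ contains an isometric copy of $X\oplus_rX$ for some $1<r<\infty$. Then for $m\ge1$ and $t\in[1/2,1]$
$$
e^\circ_m(X,t)\asymp e_m(X,t)\asymp m^{1-q}\left(m^{-1/2}+\de(X)+\sqrt{1-t}\right)^q .
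$$
The constants depend only on $q$ and on upper bounds for $K$, $r$ and $r':=r/(r-1)$. The upper estimate holds without the assumption on $X\oplus_rX$.
\end{Theorem}

This covers $\ell_r$, $L_r(0,1)$, their vector valued versions and the Schatten classes. We will see that $\de(L_r)\asymp\min(1,|r-2|)$. Thus for $q=2$, with absolute constants,
$$
e_m(L_r,t)\asymp\frac1{m^2}+\frac{(r-2)^2+1-t}{m},\qquad 2\le r\le4,\quad \frac12\le t\le1 .
$$
Even with exact greedy steps, acceleration lasts only for about $(r-2)^{-2}$ iterations.

Our main result, proved in Section 4, needs no structure of $X$ beyond (\ref{sm}). Let $\log^*n$ be the number of times $\log_2$ must be applied to $n\ge2$ to obtain a number not exceeding $1$. Recall (see \cite{P}) that $X$ is a {\it weak Hilbert space} if there is $C$ such that every $n$-dimensional subspace contains a subspace of dimension at least $n/C$ which is $C$-isomorphic to a Euclidean space and $C$-complemented in $X$.

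\begin{Theorem}\label{T3}
{\rm(i)} If $\liminf_{m\to\infty}m^{q-1}e_m(X,1)=0$, then $X$ has type $2-\e$ and cotype $2+\e$ for every $\e\in(0,1)$.

{\rm(ii)} If $e_m(X,1)=O(m^{1-q-\e})$ for some $\e>0$, then $X$ is a weak Hilbert space. Moreover, every $n$-dimensional subspace of $X$, $n\ge2$, is within Banach--Mazur distance $C(\log^*n)^2$ of $\ell_2^n$.
\end{Theorem}

The conclusions are invariant under isomorphisms. So if $X$ contains an isomorphic copy of $\ell_r$, $r\neq2$, as the Sobolev spaces $W^k_r$ do, then $e_m(X,1)\asymp m^{1-q}$ in {\it every} equivalent $q$-smooth norm. In Section 5 we show that the hypothesis of (ii) holds for some norms which are not Hilbert norms, and that the hypothesis of (i) does not imply the conclusions of (ii). We do not know whether in (ii) the space must be isomorphic to a Hilbert space.

The following example shows the mechanism. Let $r>2$, and let $\ff_1,\ff_2,\dots$ be independent functions of norm one in $L_r(0,1)$, taking the values $2a>0$ and $-a$ with probabilities $1/3$ and $2/3$. They have mean zero, but their norming functionals $u_k=|\ff_k|^{r-2}\ff_k$ have mean $\kappa>0$. This effect is familiar from Opial's work \cite{O}. Write Nesterov's tridiagonal function \cite{N} in the coordinates $u_k$:
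\begin{equation}\label{ex}
E(x):=(u_1(x)-\kappa)^2+\sum_{k\ge1}(u_{k+1}(x)-u_k(x))^2 .
\end{equation}
It is continuous on $L_r$ by Bessel's inequality for the orthogonal functions $u_k-\kappa$, and it vanishes at $x\equiv1$. Since $u_k(\ff_j)=\de_{jk}$, induction shows that for $t=1$
$$
G_m=\kappa\sum_{k=1}^m\Bigl(1-\frac{k}{m+1}\Bigr)\ff_k,\quad E'(G_m)=-\frac{2\kappa\,u_{m+1}}{m+1},\quad E(G_m)=\frac{\kappa^2}{m+1}.
$$
The set $D$ is unbounded in this example. In our theorems it is bounded.

We now comment on earlier work. For norming dictionaries, which include the sphere, the rate $m^{1-q}$ is given in \cite[Theorem 3.1]{T2}. Better rates are known under convexity assumptions on $E$ (see \cite{NP}) and for compact dictionaries (see \cite{S}). The usual lower bounds for greedy algorithms of Chebyshev type come from best $m$-term approximation (see \cite{T3}) and give nothing for the sphere. The complexity bounds of \cite{GN} leave a gap of $m^{q/\max(r,2)}$ in $L_r$, which Theorem \ref{T2} closes.

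The closest negative results that we know are Euclidean. Knyazev and Lashuk \cite{KL} showed that conjugate gradients with an adversarial variable preconditioner can be as slow as steepest descent. Kuruzov, Dorofeev and Gasnikov \cite{KDG} proved lower bounds for subspace methods with restricted memory. Our term $\sqrt{1-t}$ is akin to the effect in \cite{KL} and to the effect of relative gradient errors (see \cite{VG} and the references there). The term $\de(X)$ is present with full memory and with exact, uniquely determined greedy steps. We claim no novelty for the case of a Hilbert space with $t=1$.

\section{The worst-case error}

We will use two evident facts: a subsequence of a $t$-system is a $t$-system, and any pair $(\ff_k,u_k)$ may be replaced by $(-\ff_k,-u_k)$. In particular, $\bt_n(X,t)$ does not increase with $n$.

We first show that every $t$-system is produced by the algorithm. Smoothing a maximum of affine functions by infimal convolution is a standard device for lower bounds (see \cite{GN}).

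\begin{Lemma}\label{real}
Let $(\ff_k,u_k)_{k=1}^n$ be a $t$-system, and let $\|f\|\le1$ and $u_k(f)\ge b>0$ for all $k$. Let $G_0=0$, and let $G_k\in\Phi_k$ satisfy
\begin{equation}\label{tri}
u_j(G_k)\ge b\,\frac{k+1-j}{n},\qquad 1\le j\le k<n .
\end{equation}
Let $R\ge1$ and $R\ge\max_k\|G_k\|$. Then there is a differentiable convex function $E\ge0$ with $E(f)=0$, $\rho(E,u)\le u^q$ and $D\subset\{\|x\|\le R+2\}$, for which $(\ff_k,G_k)_{k<n}$ is a realization of the WCGA(co) and
$$
E(G_{n-1})\ge b^qn^{1-q}/(8K).
$$
\end{Lemma}

\begin{proof}
Put $\mu:=b/(4n)$, $h_k(x):=b-2\mu(k-1)-u_k(x)$ and
$$
h(x):=\max\{0,\ \|x\|-R,\ h_1(x),\dots,h_n(x)\},
$$
$$
H(x):=\inf_z\Bigl(h(x+z)+\frac{\|z\|^q}{q\mu^{q-1}}\Bigr).
$$
The function $h$ is convex and $1$-Lipschitz. Hence $H$ is convex and $h-\mu/p\le H\le h$. Also $H\ge0$ and $H(f)=h(f)=0$. Using $z\mp y$ in the definition of $H(x\pm y)$, we get from (\ref{sm})
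$$
H(x+y)+H(x-y)-2H(x)\le2K\mu^{1-q}\|y\|^q .
$$
Thus $E:=\mu^{q-1}H/K$ is Fr\'echet differentiable and $\rho(E,u)\le u^q$. For $x\in D$ we have $\|x\|-R-\mu\le H(0)\le b\le1$, so $\|x\|\le R+2$.

Fix $k\le n$ and write $G:=G_{k-1}$. Then $h_k(G)=b-2\mu(k-1)\ge b/2+2\mu$. At $G$ every other term in the definition of $h$ is at most $h_k(G)-2\mu$. Indeed, the first two terms are nonpositive, $u_j(G)=0$ for $j>k$, and $u_j(G)\ge4\mu(k-j)$ for $j<k$ by (\ref{tri}). Take $z$ with $u_k(z)=\|z\|=\mu$. Then $h(G+z)=h_k(G)-\mu$, and therefore $H(G)=h_k(G)-\mu/p$.

So the affine minorant $h_k-\mu/p$ touches $H$ at $G$, which gives $H'(G)=-u_k$. Since $u_k$ vanishes on $\Phi_{k-1}$, the point $G$ minimizes $E$ there. Since $u_k(\ff_k)\ge t$, the element $\ff_k$ is admissible at step (1). Finally, $H(G_{n-1})\ge b/2$, which gives the required bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
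The matrix $(u_j(\ff_i))_{i,j\le k}$ is triangular with nonzero diagonal, so (\ref{tri}) can always be satisfied. Lemma \ref{real} with $n=m+1$ gives the lower bound.

For the upper bound take a realization and put $a_k:=E(G_k)-\min E$. We may assume that $a_m>0$. For $k\le m$ write $-E'(G_{k-1})=s_ku_k$ with $s_k>0$ and $\|u_k\|=1$. By step (2), $u_k$ vanishes on $\Phi_{k-1}$. Hence $(\ff_k,u_k)$ is a $t$-system, and for any minimizer $f$ convexity gives $a_{k-1}\le s_ku_k(f)$. By \cite[Lemma 1.1]{T1},
$$
E(G_{k-1}+\la\ff_k)\le E(G_{k-1})-\la ts_k+2\la^q,\qquad\la\ge0 .
$$
Minimizing in $\la$ we get $a_{k-1}-a_k\ge c(q)(ta_{k-1}/u_k(f))^p$. Convexity of $a\mapsto a^{1-p}$ now yields
\begin{equation}\label{rec}
a_k^{1-p}\ge a_{k-1}^{1-p}+(p-1)c(q)\bigl(t/u_k(f)\bigr)^p .
\end{equation}
Take $\|f\|\le1$ and $n=\lceil m/2\rceil$. At most $n-1$ indices satisfy $u_k(f)>\bt_n(X,t)$, so at least $m/2$ do not. Summing (\ref{rec}) over $k\le m$ completes the proof.
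\end{proof}

\section{Asymmetry of norming functionals}

Write $\de:=\de(X)$, $Jx:=\|x\|F_x$ and $J0:=0$. The map $J$ is the derivative of $\|x\|^2/2$, so
\begin{equation}\label{int}
\|x+y\|^2-\|x\|^2=2\int_0^1\<J(x+sy),y\>\,ds .
\end{equation}
By homogeneity $|\<Jx,y\>-\<Jy,x\>|\le\de\|x\|\|y\|$. Exchanging the two arguments in (\ref{int}), we obtain
\begin{equation}\label{cos}
\bigl|\|x+y\|^2-\|x\|^2-\|y\|^2-2\<Jy,x\>\bigr|\le\de\|y\|(2\|x\|+\|y\|).
\end{equation}
In particular, $\de=0$ implies the parallelogram law.

\begin{Lemma}\label{up}
For all $n$ and $t$ we have $\bt_n(X,t)\le n^{-1/2}+4\de+\frac32\sqrt{1-t}$.
\end{Lemma}

\begin{proof}
Take a $t$-system and $\|f\|\le1$ with $u_k(f)\ge b$ for all $k$. For a unit vector $z$ and $0<s\le1$, inequality (\ref{cos}) and $F_z(\ff_k)\le F_{\ff_k}(z)+\de$ give
$$
t+su_k(z)\le\|\ff_k+sz\|\le\frac{1+\|\ff_k+sz\|^2}{2}\le1+sF_{\ff_k}(z)+\frac{s^2}2+\frac52\de s .
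$$
Taking $s=\sqrt{1-t}$, or $s\to0$ if $t=1$, we get $\|u_k-F_{\ff_k}\|\le\frac32\sqrt{1-t}+\frac52\de$.

We may assume that $\la:=b-4\de-\frac32\sqrt{1-t}>0$. Put $f_k:=f-\la(\ff_1+\dots+\ff_k)$. Then $u_k(f_{k-1})=u_k(f)\ge b$. If $\|f_{k-1}\|\le1$, it follows that $F_{\ff_k}(f_{k-1})\ge\la+\frac32\de$, and (\ref{cos}) gives $\|f_k\|^2\le\|f_{k-1}\|^2-\la^2$. By induction $n\la^2\le1$.
\end{proof}

\begin{Lemma}\label{xi}
There are a unit vector $y$ and a random unit vector $\xi$ with at most three values such that $\bE\xi=0$ and $\bE F_\xi(y)\ge\de/7$.
\end{Lemma}

\begin{proof}
Let $\alpha$ be the supremum of $\|\bE F_\xi\|$ over all mean zero random unit vectors with at most three values. If $x_1+x_2+x_3=0$, let $\xi$ take the value $x_i/\|x_i\|$ with probability proportional to $\|x_i\|$. This shows that $\|\sum Jx_i\|\le\alpha\sum\|x_i\|$. Hence for unit $x,z$ and $s\in[0,1]$
$$
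\|J(x+sz)-Jx-sJz\|\le2\alpha(1+s).
$$
By (\ref{int}), $|\|x+z\|^2-2-2F_x(z)|\le6\alpha$. Exchanging $x$ and $z$, we conclude that $\de\le6\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The upper bound follows from Theorem \ref{T1} and Lemma \ref{up}. For the lower bound we must keep $R$ in Lemma \ref{real} bounded. Independent elements, as in (\ref{ex}), do not achieve this, so we make $u_j$ correlate slightly with all later elements.

Put $n:=m+1$. For each of the two values $\chi=\de/56$ and $\chi=\frac14\sqrt{(1-t)/r'}$ we construct $\ff_1,\dots,\ff_{2n}$ and $u_1,\dots,u_n$ such that the first $n$ pairs form a $t$-system and
\begin{equation}\label{goal}
u_j(\ff_l)\ge\chi n^{-1/2}\quad(j<l\le2n),\qquad \|\sigma_k\|\le M\sqrt n\quad(k\le2n),
\end{equation}
where $\sigma_k:=\ff_1+\dots+\ff_k$ and $M=C\sqrt r$.

By the assumption, $X$ contains an isometric copy of $L_r(\Omega;X)$ for every finite probability space $\Omega$. We work in this subspace and extend functionals to $X$ with the same norm. Take $\xi,y$ from Lemma \ref{xi}. Let $\e_j,\theta_j,\xi_j$, $j\le2n$, be independent, with $\e_j$ uniform on $\{\pm1\}$, $\theta_j$ uniform on $\{0,1\}$, and $\xi_j$ distributed as $\xi$. Let $\mathcal F_j$ be generated by the variables with indices greater than $j$. Put
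$$
g_j:=\operatorname{sign}(\e_{j+1}+\dots+\e_{2n}),\qquad\operatorname{sign}0:=1 .
$$
By symmetry and Khinchin's inequality with the constant $2^{-1/2}$, for $l>j$
\begin{equation}\label{maj}
\bE g_j\e_l=\frac{\bE|\e_{j+1}+\dots+\e_{2n}|}{2n-j}\ge\frac1{2\sqrt n}.
\end{equation}

For the first value of $\chi$ set
$$
\ff_j:=\theta_j\e_jy+(1-\theta_j)g_j\xi_j,\qquad u_j:=\theta_j\e_jF_y+(1-\theta_j)g_jF_{\xi_j},
$$
where $u_j$ acts by $x\mapsto\bE\<u_j,x\>$. Both have norm one pointwise, and $u_j(\ff_j)=1$. Since $\bE(\ff_l|\mathcal F_l)=0$, we have $u_j(\ff_l)=0$ for $l<j$. Since $\bE(u_j|\mathcal F_j)=\frac12g_j\bE F_\xi$, for $l>j$ we have
$$
u_j(\ff_l)=\frac14\,\bE F_\xi(y)\;\bE g_j\e_l\ge\frac{\de}{56\sqrt n}.
$$
Writing $\xi_j=\sum_x({\bf 1}_{\xi_j=x}-\bP(\xi=x))x$, we represent $\ff_j$ as a combination of at most four fixed unit vectors. Each sequence of coefficients, taken in reverse order, is a martingale difference sequence bounded by one. Azuma's inequality gives the bound for $\|\sigma_k\|$ in (\ref{goal}).

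For the second value of $\chi$ put $s:=4\chi$ and set
$$
\ff_j:=\e_jy,\qquad v_j:=(\e_j+sg_j)F_y,\qquad u_j:=v_j/\|v_j\| .
$$
By the two-point inequality $\|1+s\e_1\|_{r'}\le(1+r's^2)^{1/2}$ we have $\|v_j\|\le\sqrt{2-t}\le1/t$. Also $v_j(\ff_j)=1$ and $v_j(\ff_l)=0$ for $l<j$. So this is a $t$-system, and (\ref{goal}) follows from (\ref{maj}), $t\ge1/2$ and Khinchin's inequality.

In both cases define
$$
f:=\frac{\sigma_{2n}}{M\sqrt n},\qquad G_k:=\frac{2\sigma_k}{M\sqrt n},\qquad b:=\frac{t+\chi\sqrt n}{M\sqrt n}.
$$
Then $\|f\|\le1$, $u_j(f)\ge b$ for $j\le n$, and $\|G_k\|\le2$. Let $j\le k<n$ and $i:=k+1-j$. Since $\chi\le t$,
$$
u_j(\sigma_k)\ge t+\frac{(i-1)\chi}{\sqrt n}\ge\max\Bigl(t,\frac{i\chi}{\sqrt n}\Bigr)\ge\frac{i}{2n}(t+\chi\sqrt n),
$$
which is (\ref{tri}). Apply Lemma \ref{real} with $R=2$ and replace $E(x)$ by $4^{-q}E(4x)$. This places $D$ in the unit ball and gives $e_m^\circ(X,t)\ge cm^{1-q}(m^{-1/2}+\chi)^q$. It remains to take the larger of the two values of $\chi$.
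\end{proof}

Let us estimate $\de(L_r)$. The vectors $(1,0)$ and $2^{-1/r}(1,1)$ of $\ell_r^2$ give $\de\ge|2^{-1/r}-2^{-1/r'}|\ge c\min(1,|r-2|)$. Conversely, always $\de\le2$. For $r\ge3/2$ and $0<z\le1$ we have $z|1-z^{r-2}|\le|r-2|z^{1/2}\ln(1/z)\le|r-2|$. Hence for unit $x,y$
$$
|F_x(y)-F_y(x)|\le|r-2|\int\max(|x|,|y|)^r\le2|r-2| .
$$
Thus $\de(L_r)\asymp\min(1,|r-2|)$.

\section{Spaces with acceleration}

In this section $t=1$ and $\bt_m:=\bt_m(X,1)$. We identify a family $x_1,\dots,x_N$ with the operator $T$ on $\ell_2^N$ which maps the $i$th basis vector to $x_i$. Thus $\|T\|^2=\sup_{\|u\|\le1}\sum u(x_i)^2$. For independent random signs $\e_i$ and a standard Gaussian vector $g$ put
$$
|T|^2:=\sum\|x_i\|^2,\qquad R(T)^2:=\bE\Bigl\|\sum\e_ix_i\Bigr\|^2,\qquad \ell(T)^2:=\bE\|Tg\|^2 .
$$
Recall that $R(T)\le2\ell(T)$, and that $\ell(TP)\le\ell(T)$ for an orthogonal projection $P$. In a Hilbert space the three quantities coincide. We will show that, when $\bt_m$ is small, deleting a random half of a family nearly halves $R(T)^2$. Iterating this, we will compare $\ell(T)$ with $|T|$.

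We use the following classical results (see \cite{MP} for (A), and \cite{P}, \cite{TJ} for the others).

(A) (Maurey--Pisier) If $r$ is the supremum of the types or the infimum of the cotypes of an infinite dimensional space, then the space contains $(1+\e)$-isomorphic copies of $\ell_r^N$ for all $N$ and $\e>0$. In particular, a uniformly smooth space and its dual have finite cotype.

(B) (Dvoretzky--Milman) The range of $T\ne0$ contains a subspace of dimension at least $c\,\ell(T)^2/\|T\|^2$ which is $2$-isomorphic to a Euclidean space.

(C) (Pisier) A uniformly smooth space $X$ is $K$-convex: for every family $T=(x_i)$ there is a family $U=(x_i^*)$ in $X^*$ with $\ell(U)\le C(X)$ and $\ell(T)=\sum x_i^*(x_i)$.

(D) (\cite[Chapters 10--12]{P}) A space has weak cotype 2 if every $n$-dimensional subspace contains a $2$-Euclidean subspace of dimension at least $cn$. If $X$ is $K$-convex and both $X$ and $X^*$ have weak cotype 2, then $X$ is a weak Hilbert space.

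(E) (Kwapie\'n) If $A^{-1}|T|\le\ell(T)\le B|T|$ for all families in an $n$-dimensional space, then its distance to $\ell_2^n$ is at most $AB$.

We will also work in quotients of $X$ by finite dimensional subspaces. Lifting vectors with preservation of norm, we see that such a quotient satisfies (\ref{sm}) and that its characteristic $\bt_m$ does not exceed that of $X$. The $\ell_q$-sum of all these quotients satisfies (\ref{sm}) too, so it has finite cotype. Hence there are $a,c>0$ such that in all these quotients, and in $X^*$,
\begin{equation}\label{cot}
R(x_1,\dots,x_N)\ge cN^a\min_i\|x_i\| .
\end{equation}
The proofs of Lemmas \ref{GS}--\ref{main} use only (\ref{sm}), (\ref{cot}) and the bound for $\bt_m$. Therefore these lemmas hold in all the quotients with the same constants. Below, $C$ and $c$ do not depend on the families, on their size, or on $m$.

\begin{Lemma}\label{GS}
Let $m\ge2$ and let unit vectors $x_1,\dots,x_m$ satisfy $|F_{x_k}(x_j)|\le m^{-p-1}$ for $j\ne k$. Then for $\|f\|\le1$
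$$
\min_k|F_{x_k}(f)|\le\bt_m+(4+2K)/m .
$$
\end{Lemma}

\begin{proof}
Applying $F_{x_j}$ with the largest $|c_j|$, we see that $\|\sum c_jx_j\|\ge\frac12\max|c_j|$. Let $z_k$ be a best approximant to $x_k$ from $\lin\{x_j:j<k\}$, and let $\ff_k:=(x_k-z_k)/\|x_k-z_k\|$. The functional $u_k:=F_{\ff_k}$ vanishes on this span, so $(\ff_k,u_k)$ is a $1$-system. Since $\|z_k\|\le2$, the coefficients of $z_k$ are at most $4$ in absolute value, and
$$
u_k(x_k)=\|x_k-z_k\|\ge F_{x_k}(x_k-z_k)\ge1-4m^{-p}.
$$
For a unit vector $z$ and $\la>0$, (\ref{sm}) implies $\|x_k+\la z\|+\|x_k-\la z\|\le2+2K\la^q$. Hence
$$
u_k(x_k+\la z)\le\|x_k+\la z\|\le1+\la F_{x_k}(z)+2K\la^q .
$$
With $\la=m^{1-p}$ this gives $\|u_k-F_{x_k}\|\le(4+2K)/m$, and the lemma follows.
\end{proof}

The next lemma says that if a random vector is spread over many directions, then so is its norming functional.

\begin{Lemma}\label{diff}
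Let $S$ be a random vector with finitely many values, and let $\sigma>0$ satisfy $\bE|u(S)|\le\sigma$ for all $\|u\|\le1$. Then for $m\ge2$, $\varrho:=m^{p+4}\sigma$ and $\|f\|\le1$
$$
\bE\bigl(|F_S(f)|\,{\bf 1}_{\|S\|\ge\varrho}\bigr)\le\bt_m+(5+2K)/m .
$$
\end{Lemma}

\begin{proof}
Let $A$ be the event that $\|S\|\ge\varrho$ and $|F_S(f)|>\bt_m+(4+2K)/m$. It suffices to prove that $\bP(A)\le1/m$. Suppose that $\bP(A)>0$, and let $x_1,\dots,x_m$ be independent copies of $S/\|S\|$ conditioned on $A$. By Lemma \ref{GS}, always $\sum_{j\ne k}|F_{x_k}(x_j)|>m^{-p-1}$. By independence, each term has expectation at most $\sigma/(\varrho\,\bP(A))$. Thus $\bP(A)\le m^{p+3}\sigma/\varrho=1/m$.
\end{proof}

The following lemma is the key step. Its proof adapts the rotation used by Maurey and Pisier for Gaussian vectors (see \cite[Chapter 4]{P}). A Gaussian vector is independent of its derivative along the rotation. For random signs this fails, and we round the derivative at random instead.

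\begin{Lemma}\label{half}
Let $T'$ be obtained from $T$ by keeping each vector independently with probability $1/2$. Then for $m\ge2$ and $\gamma_m:=(\bt_m+1/m)^{1/2}$
$$
\bigl|R(T)^2-2\,\bE R(T')^2\bigr|\le C\gamma_mR(T)^2+Cm^{2p+9}\|T\|^2 .
$$
\end{Lemma}

\begin{proof}
Assume that $T\neq0$. For independent signs $\e_i,\e_i'$ put
$$
\zeta_i:=\e_i\cos\theta+\e_i'\sin\theta,\qquad S:=\sum\zeta_ix_i,\qquad\psi(\theta):=\bE\|S\|^2 .
$$
Then $\psi(0)=R(T)^2$, $\psi(\pi/4)=2\bE R(T')^2$ and $\psi\le2R(T)^2$. So it is enough to estimate $\psi'$.

Fix $\theta$. The derivative $\dot\zeta_i$ with respect to $\theta$ satisfies $|\dot\zeta_i|\le\sqrt2$, and $\bE\zeta_i=\bE\dot\zeta_i=\bE\zeta_i\dot\zeta_i=0$. Independently for each $i$, let $\kappa_i=\pm\sqrt2$ with conditional probabilities $\frac12(1\pm\dot\zeta_i/\sqrt2)$ given $\e_i,\e_i'$. Then $\kappa_i$ is symmetric, and
$$
\bE(\kappa_i|\e_i,\e_i')=\dot\zeta_i,\qquad\bE(\zeta_i|\kappa_i)=0 .
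$$
Put $W:=\sum\kappa_ix_i$, so that $\bE\|W\|^2=2R(T)^2$. The first identity gives $\psi'(\theta)=2\bE\<JS,W\>$. By the second, given all the $\kappa_i$, the variables $\zeta_i$ are independent and have mean zero. They are bounded by $\sqrt2$, so Lemma \ref{diff} applies to the conditional law of $S$ with $\sigma=\sqrt2\|T\|$ and $f=W/\|W\|$. We obtain
$$
\bE\bigl(F_S(W)^2\,{\bf 1}_{\|S\|\ge\varrho}\bigr)\le C\gamma_m^2R(T)^2,\qquad\varrho=\sqrt2\,m^{p+4}\|T\| .
$$
Splitting according to whether $\|S\|\ge\varrho$ and using the Cauchy--Schwarz inequality, we get $|\psi'(\theta)|\le C\gamma_mR(T)^2+C\varrho R(T)$. Finally, $\varrho R(T)\le\gamma_mR(T)^2+m\varrho^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(i)]
By Theorem \ref{T1} and monotonicity, $\bt_m\to0$. Let $r<\infty$ be either of the two exponents in (A). Then the inequality of Lemma \ref{half} holds for the canonical basis of $\ell_r^N$. For this family $R(T)^2=N^{2/r}$, $\|T\|^2=\max(1,N^{2/r-1})$ and $\bE R(T')^2\sim(N/2)^{2/r}$. Letting $N\to\infty$, we get $|1-2^{1-2/r}|\le C\gamma_m$ for all $m\ge2$. Hence $r=2$.
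\end{proof}

For the rest of the section we assume the hypothesis of (ii). By Theorem \ref{T1}, $\gamma_m\le Cm^{-\alpha}$ for some $\alpha>0$. We write $\Lambda$ for a quantity of the form $C(\log N)^C$, $N\ge2$.

\begin{Lemma}\label{main}
For every family $T$ of $N$ vectors in $X$
$$
\ell(T)\le C|T|+\Lambda\|T\|,\qquad |T|\le C\ell(T)+\Lambda\|T\| .
$$
\end{Lemma}

\begin{proof}
We may assume that $|T|=1$ and $x_i\ne0$. Put $s:=\|T\|$, so that $s\ge N^{-1/2}$. Let $Y$ take the value $x_i/\|x_i\|$ with probability $\|x_i\|^2$. Then $\bE u(Y)^2\le s^2$ for $\|u\|\le1$. Let $T_\la$ consist of independent copies of $Y$, their number being an independent Poisson variable with mean $\la$. Define
$$
k(\la):=\la^{-1}\bE R(T_\la)^2 .
$$
Clearly $1/e\le k(1)\le2$. A random half of $T_\la$ has the law of $T_{\la/2}$. Convexity and the triangle inequality therefore give $1/2\le k(\la/2)/k(\la)\le2$. By (\ref{cot}), $\la k(\la)\ge c\la^{2a}$ for $\la\ge1$.

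For $n$ copies of $Y$, symmetrization and the contraction inequality \cite[Theorem 4.12]{LT}, applied to the $2$-Lipschitz function $v^2$ on $[-1,1]$, give
$$
\bE\sup_{\|u\|\le1}\sum_{i=1}^nu(Y_i)^2\le ns^2+8\,\bE\Bigl\|\sum_{i=1}^n\e_iY_i\Bigr\| .
$$
Hence $\bE\|T_\la\|^2\le\la s^2+8(\la k(\la))^{1/2}$. Apply Lemma \ref{half} to $T_\la$, take expectations and divide by $\la k(\la)$. For $\la\ge1$ and $m\ge2$ we obtain
$$
\Bigl|1-\frac{k(\la/2)}{k(\la)}\Bigr|\le Cm^{-\alpha}+Cm^{2p+9}\omega,\qquad\omega:=\frac{s^2}{k(\la)}+\la^{-a}.
$$
The left side is also at most $1$. Taking $m$ of order $\omega^{-1/(4p+18)}$ when $\omega$ is small, we bound it by $C\omega^\nu$ with a fixed $\nu\in(0,1]$.

Put $L:=\lceil6\log_2N\rceil$, $k_j:=k(2^j)$ and $\tilde k_j:=k_j+L^{1/\nu}s^2$. Then
$$
|\tilde k_j-\tilde k_{j-1}|\le C\bigl(k_j^{1-\nu}s^{2\nu}+k_j2^{-ja\nu}\bigr)\le C\tilde k_j\bigl(L^{-1}+2^{-ja\nu}\bigr).
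$$
Since $1/2\le\tilde k_{j-1}/\tilde k_j\le2$, it follows that $|\ln(\tilde k_{j-1}/\tilde k_j)|\le C(L^{-1}+2^{-ja\nu})$. Summing over $1\le j\le L$, we get
\begin{equation}\label{kL}
k_L+L^{1/\nu}s^2\asymp1+L^{1/\nu}s^2 .
\end{equation}

It remains to compare $k_L$ with $\ell(T)^2$. Put $\mu_i:=\la\|x_i\|^2$. Then $k(\la)=\bE\|\sum\mu_i^{-1/2}Z_ix_i\|^2$, where the $Z_i$ are independent and $Z_i$ is the position of a simple random walk after a Poisson number of steps with mean $\mu_i$. Embed the walks in independent Brownian motions: $Z_i=B_i(\tau_i)$. The exit time from $(-1,1)$ has first and second moments $1$ and $5/3$, so $\tau_i$ has mean $\mu_i$ and variance $5\mu_i/3$. Thus
$$
\bE(Z_i-B_i(\mu_i))^2=\bE|\tau_i-\mu_i|\le2\mu_i^{1/2}.
$$
For $\la=2^L\ge N^6$ the triangle inequality gives
$$
|k_L^{1/2}-\ell(T)|\le2\sum\mu_i^{-1/4}\|x_i\|\le2N\la^{-1/4}\le2s .
$$
Together with (\ref{kL}) this proves both inequalities.
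\end{proof}

To remove the term $\Lambda\|T\|$ we use a standard splitting. For every $k\ge1$ there is an orthogonal projection $P$ on $\ell_2^N$ of rank at most $k$ such that
\begin{equation}\label{split}
\|T(I-P)\|\le Ck^{-a}\ell(T).
\end{equation}
Indeed, for $k<N$ choose orthonormal vectors $h_1,\dots,h_k$ successively, each maximizing $\|Th_j\|$, and let $P$ project onto their span. Then $\|Th_j\|\ge\|T(I-P)\|$ for all $j$, and (\ref{cot}) gives $\ell(T)\ge\ell(TP)\ge ck^a\|T(I-P)\|$. This argument applies in $X$, in its quotients and in $X^*$.

\begin{Lemma}\label{dual}
For every family $U=(x_i^*)$ of $N$ vectors in $X^*$ we have $|U|\le C\ell(U)+\Lambda\|U\|$.
\end{Lemma}

\begin{proof}
Let $|U|=1$. Choose $T=(x_i)$ in $X$ with $x_i^*(x_i)=\|x_i\|^2=\|x_i^*\|^2$. Then $\|T\|\le|T|=1$ and $\ell(T)\le\sqrt N$. The operator $Vx:=(x_i^*(x))_i$ from $X$ to $\ell_2^N$ satisfies $V^*=U$ and $\tr VT=1$.

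We construct finite dimensional subspaces $\{0\}=M_0\subset M_1\subset\cdots$ of $X$, with quotient maps $Q_j$. Let $\Lambda_0$ be the quantity $\Lambda$ from Lemma \ref{main}. Apply (\ref{split}) to $Q_jT$, with $k\le C\Lambda_0^{1/a}$ so large that $\|Q_jT(I-P)\|\le\ell(Q_jT)/(2\Lambda_0)$. Let $M_{j+1}$ be spanned by $M_j$ and the range of $TP$. Then $\|Q_{j+1}T\|\le\|Q_jT(I-P)\|$, and Lemma \ref{main} in $X/M_{j+1}$ gives
$$
\ell(Q_{j+1}T)\le C+\ell(Q_jT)/2 .
$$
After $\lceil\log_2N\rceil$ steps we obtain a subspace $M$ with $\dim M\le\Lambda$ whose quotient map $Q$ satisfies $\ell(QT)\le C$.

Let $P_0$ be the orthogonal projection onto $V(M)$. The functionals $U(I-P_0)g$ vanish on $M$. Therefore
$$
1=\tr P_0VT+\bE\<U(I-P_0)g,Tg\>\le\|U\|\dim M+\ell(U)\,\ell(QT),
$$
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(ii)]
By Lemmas \ref{main} and \ref{dual}, both $X$ and $X^*$ satisfy
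\begin{equation}\label{both}
|T|\le C\ell(T)+\Lambda\|T\| .
\end{equation}
Take an $n$-dimensional subspace of either space. By John's theorem it has a Euclidean norm $\|\cdot\|_2\ge\|\cdot\|$ and vectors $x_1,\dots,x_N$, $N\le n^2$, with $\|x_i\|=\|x_i\|_2$ and $\sum x_i\otimes x_i=I$. For this family $|T|=\sqrt n$ and $\|T\|\le1$. By (\ref{both}), $\ell(T)\ge c\sqrt n$ for all large $n$. By (B), both spaces have weak cotype 2. By (C) and (D), $X$ is a weak Hilbert space.

Let $b(n)$ be the least constant such that $|T|\le b(n)\ell(T)$ for all families of rank at most $n$ in $X$ or in $X^*$. It is finite by John's theorem. By Carath\'eodory's theorem we can multiply the vectors of such a family by nonnegative weights, at most $n^2+1$ of them nonzero, preserving $\sum x_i\otimes x_i$ and $\sum\|x_i\|^2$. This preserves $\ell(T)$ and $|T|$, so we may assume that $N\le n^2+1$. By (\ref{split}) there is $P$ of rank at most $k:=\lceil C(\log n)^C\rceil$ with $\Lambda\|T(I-P)\|\le\ell(T)$. Applying (\ref{both}) to $T(I-P)$, we get
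$$
|T|\le|TP|+|T(I-P)|\le(b(k)+C)\,\ell(T).
$$
Thus $b(n)\le b(\lceil C(\log n)^C\rceil)+C$, and iteration gives $b(n)\le C\log^*n$.

Finally, let $T$ be a family in an $n$-dimensional subspace of $X$. As above, we may assume that $N\le n^2+1$. With $U$ from (C),
$$
\ell(T)\le|U|\,|T|\le Cb(n^2+1)\,|T|\le C(\log^*n)\,|T| .
$$
Now (E) completes the proof.
\end{proof}

\section{Comments}

We give two examples which show the limits of Theorem \ref{T3}. Both spaces are $2$-smooth.

First, the exponent can improve for a norm which is not a Hilbert norm. On $\ell_2\times\ell_2$ put
$$
\|(x,y)\|^2:=\|x\|_2^2+\|y\|_2^2+(\|x\|_2^4+\|y\|_2^4)^{1/2}.
$$
Here $J(x,y)=(vx,wy)$ with numbers $v,w\in[1,2]$ depending on $(x,y)$. In a $1$-system of length $m$, at least $c\eta^2m$ members have $(v,w)$ within $\eta$ of one point $(v_0,w_0)\in[1,2]^2$. In the equivalent Hilbert norm $(v_0\|x\|_2^2+w_0\|y\|_2^2)^{1/2}$ they form, after normalization, a $t$-system with $1-t\le C\eta^2$. Lemma \ref{up} with $\eta=m^{-1/4}$ gives $\bt_m\le Cm^{-1/4}$. Hence $e_m(X,1)\le Cm^{1-5q/4}$, although $\de(X)>0$. So the assumption on $X\oplus_rX$ in Theorem \ref{T2} cannot be dropped.

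Second, let $X$ be the $\ell_2$-sum of the spaces $\ell_{r_i}^{k_i}$ with $r_i\downarrow2$, $r_i>2$. If $k_i$ grows fast enough, both conclusions of Theorem \ref{T3}(ii) fail. Nevertheless $e_m(X,1)=o(m^{1-q})$. To see this, fix $m$, a small $\eta>0$ and $n\ge\max(m,1/\eta)$. The map $J$ acts on each summand separately, so $X=Y\oplus_2Z$ with $\dim Y<\infty$ and $\de(Z)\le\eta$. By compactness, any sufficiently long $1$-system has $n$ members whose $Y$-components are within $\eta$ of each other and on whose convex hull $|\<Jx,x'\>-\<Jx',x\>|\le2\eta$. For these members $|F_{\ff_j}(\ff_k)|\le2\eta$ when $j\ne k$, and their average $\bar\ff$ satisfies
$$
\|\bar\ff\|^2\le\frac1n\sum_k\<J\ff_k,\bar\ff\>+2\eta\le5\eta .
$$
So their $Y$-components are $O(\sqrt\eta)$. Since $J$ is uniformly continuous on the unit ball, for $\eta$ small enough Lemma \ref{GS} applies in $Z$ to $m$ of the normalized $Z$-components. With Lemma \ref{up} this gives $\lim_{k\to\infty}\bt_k(X,1)\le Cm^{-1/2}$. As $m$ is arbitrary, the limit is zero, and Theorem \ref{T1} applies.

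We conclude with three remarks on the lower bounds. They do not rely on a bad choice among minimizers. In Lemma \ref{real} the minorant $h_k-\mu/p$ is constant on $\Phi_{k-1}$, so it touches $H$ at every minimizer on $\Phi_{k-1}$. Hence, if $t=1$ and $X$ is strictly convex, all realizations choose the same elements and have the same errors.

In the proof of Theorem \ref{T2} the difference $G_k-G_{k-1}$ is a multiple of $\ff_k$. The same sequence is therefore a realization of descent with exact line search, and of the Weak Greedy Algorithm with Free Relaxation from \cite{T1}. The latter has error $O(m^{1-q})$ when $D$ lies in the unit ball. Thus, in every space from Theorem \ref{T2} other than a Hilbert space, minimization over all of $\Phi_m$ has the same worst-case order as minimization over a plane.

Finally, the extremal function must depend on $m$ when $D$ is bounded. For a fixed $E$ and a fixed realization, a weak cluster point $f$ of $\{G_m\}$ is a minimizer and lies in the closure of $\bigcup\Phi_k$. Then $u_k(f)\le\operatorname{dist}(f,\Phi_{k-1})\to0$, and (\ref{rec}) gives $E(G_m)-\min E=o(m^{1-q})$. The function (\ref{ex}) shows that this can fail when $D$ is unbounded, even though a minimizer exists.

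\end{document}
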